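# A short proof of the weighting condition for identity of nearest-neighbor and exponential potential function rules with a hyperplane boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** – A finite two-class sample in ℝᵈ determines a nearest-neighbor decision surface and a potential function decision surface. Suppose that the first is a single hyperplane and that the potential decreases exponentially in the squared distance. Srihari, Snabb and White showed that the surfaces then coincide exactly when the classes have equal weight on every line normal to the hyperplane. We give a self-contained proof in two short steps: across the hyperplane every term of an exponential sum increases, and along it one term dominates unless all weights cancel. For the same potential, we also prove that weighting is necessary for any number of hyperplanes. It is sufficient when the nearest-neighbor surface consists of at most two hyperplanes, or of hyperplanes that are pairwise parallel or perpendicular.

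## 1. INTRODUCTION

The nearest-neighbor (n-n) rule [1] gives a test point the label of the closest sample. The potential function (pf) rule [2] lets every sample contribute an amount that decreases with distance, and selects the class with the larger total. For the exponential potential, the n-n rule is the limit of the pf rule as the width of the potential shrinks (see, e.g., [3]). Srihari, Snabb and White [4] asked when the two decision surfaces already agree at a fixed width.

Their main result, Theorem 2 of [4], answers this when the n-n surface is one hyperplane. For necessity, their proof appeals to the linear independence of translated Gaussians. For sufficiency, it applies the law of cosines in two geometric cases and combines the resulting inequalities on each normal line. We know of no later proof.

Here we prove the same theorem, in both directions and in every dimension, as Theorem 1. Once a common positive factor is removed from the potentials, the inequalities and cases reduce to the fact that a sum of increasing functions is increasing. The independence that is needed follows from one limit. The remaining results are supplements, and the proof of Theorem 1 uses none of them.

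The tools are classical. Grouping the samples by normal lines is taken from [4]. Removing the common factor is the first step in Specht's polynomial expansion [5]. The monotonicity is the one-sign-change case of Descartes' rule, which Feliu and Telek [6, Lemma 3.3] apply to exponents separated by a hyperplane. Isolating a dominant term is a familiar way to identify finite mixtures [7], and the independence of multivariate Gaussians is in [8].

## 2. THE TWO DECISION RULES

*Decision surfaces*

Let $A$ and $B$ be finite, nonempty, disjoint subsets of $\mathbb R^d$, and let $U=A\cup B$. The classes may differ in size. Write $[x,y]=\|x-y\|^2$. The **n-n surface** $N$ is the zero set of the continuous function

$$\delta(x)=\min_{b\in B}[x,b]-\min_{a\in A}[x,a],$$

which is positive on $A$ and negative on $B$. Disjointness is automatic when $N$ is a hyperplane, since a sample common to both classes would have a whole neighborhood inside $N$.

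The **pf surface** $S$ is the zero set of

$$F(x)=\sum_{a\in A}K([x,a])-\sum_{b\in B}K([x,b]).$$

Throughout, $K$ is the decreasing exponential potential

$$K(\lambda)=\xi\eta^{-\mu\lambda},\qquad \xi,\mu>0,\quad \eta>1. \tag{1}$$

**Identity** means $S=N$.

*Exponential form*

After multiplying all coordinates by $\sqrt{2\mu\ln\eta}$ and dividing $K$ by $\xi$, we may take $K(\lambda)=e^{-\lambda/2}$. For any choice of origin, expanding the squares shows that $S$ is the zero set of

$$G(x)=e^{\|x\|^2/2}F(x)=\sum_{u\in U}m_u\,e^{u\cdot x},\qquad m_u=\pm e^{-\|u\|^2/2}, \tag{2}$$

where the sign is $+$ on $A$ and $-$ on $B$.

## 3. IDENTITY CONDITIONS

*Weighting condition*

A hyperplane $D$ satisfies the **weighting condition** if, for every line $L$ that passes through a sample and meets $D$ perpendicularly at a point $\gamma$,

$$\sum_{a\in A\cap L}K([a,\gamma])=\sum_{b\in B\cap L}K([b,\gamma]). \tag{3}$$

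**Theorem 1** (Srihari, Snabb and White). *Let $K$ be as in (1), and suppose that the n-n surface is a single hyperplane $D$. Then identity holds if and only if $D$ satisfies the weighting condition.*

*Proof.* Place the origin on $D$. We show that each of the two statements is equivalent to the vanishing of $G$ on $D$.

*Across $D$.* The function $\delta$ has no zero off $D$, so it keeps one sign on each side. Hence $A$ and $B$ lie strictly on opposite sides, and for the normal $\nu$ pointing toward $A$, the number $u\cdot\nu$ has the sign of $m_u$. Every term of

$$G(x+t\nu)=\sum_{u\in U} m_u\,e^{u\cdot x}\,e^{t\,u\cdot\nu}$$

is therefore strictly increasing in $t$. So $G$ has at most one zero on each normal line, and $S=D$ if and only if $G$ vanishes on $D$.

*Along $D$.* Let $M(\gamma)$ be the sum of $m_u$ over the samples whose orthogonal projection on $D$ is $\gamma$. By Pythagoras, $M(\gamma)$ is $e^{-\|\gamma\|^2/2}$ times the difference of the two sides of (3). Also

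$$G(x)=\sum_\gamma M(\gamma)\,e^{\gamma\cdot x}\qquad(x\in D).$$

If the weighting condition holds, every coefficient is zero and $G$ vanishes on $D$. If it fails, choose $\beta$ of greatest norm with $M(\beta)\ne0$. Any other $\gamma$ with $M(\gamma)\neq 0$ has $\gamma\cdot\beta<\tfrac12(\|\gamma\|^2+\|\beta\|^2)\le\|\beta\|^2$. Thus

$$e^{-t\|\beta\|^2}G(t\beta)\longrightarrow M(\beta)\ne0\qquad(t\to\infty),$$

and $G$ does not vanish on all of $D$. Q.E.D.

The second step made no use of $N$. It therefore shows, for every hyperplane $D$, that

$$D\subseteq S\iff D\text{ satisfies the weighting condition}. \tag{4}$$

*Voronoi condition*

To check the hypothesis of Theorem 1, one needs a counterpart of (4) for $N$. Let $v(u)$ be the closed Voronoi region of $u$, that is, the set of points having $u$ among their nearest samples.

**Lemma 1.** *If $x\in v(u)$, then $u$ is the only nearest sample to each point $z\neq x$ of the segment from $x$ to $u$.*

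*Proof.* For any other sample $w$, the difference $[z,w]-[z,u]$ is affine in $z$, nonnegative at $x$ and positive at $u$. Q.E.D.

Call $u$ **active** on a hyperplane $D$ if $v(u)\cap D$ has nonempty interior relative to $D$.

**Theorem 2.** *A hyperplane $D$ lies in $N$ if and only if the mirror image in $D$ of each active sample is a sample of the other class.*

*Proof.* For distinct samples $u,w$, the affine function $[x,u]-[x,w]$ vanishes throughout $D$ exactly when they are mirror images. Delete from $D$ the zero sets belonging to all other pairs. The remainder $D_0$ is open and dense in $D$. On $D_0$ the set of nearest samples is locally constant, and is either one point or a mirror pair. The active samples are thus those nearest to some point of $D_0$, and the stated condition says that $D_0\subseteq N$. Since $N$ is closed, this is equivalent to $D\subseteq N$. Q.E.D.

This is a corrected form of Theorem 3 of [4], which tests one class and uses the interior of $v(u)$ in $\mathbb R^d$. To see that a change is needed, let $D$ be the horizontal axis and take

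$$A=\{(0,1),(4,1),(4,-1)\},\qquad B=-A.$$

Then $D$ bisects an unlike pair and meets no open Voronoi region, yet $(4,0)\notin N$.

*Several hyperplanes*

Part (a) of the next theorem is stated without proof in [4]. Part (b) is a converse under an additional hypothesis.

**Theorem 3.** *Let $K$ be as in (1).*

*(a) If identity holds, then $N$ is a finite union of complete hyperplanes, each satisfying the weighting condition.*

*(b) Suppose that $N$ is such a union. If the hyperplanes are pairwise parallel or perpendicular, or if there are at most two of them, then identity holds.*

The proof is in the Appendix.

## 4. IDENTITY DETERMINATION

Theorems 1 and 2 yield the following form of the procedure in [4], restricted to one hyperplane. We assume that real quantities can be compared exactly.

**Algorithm 1. Identity with a single hyperplane**

1(a) (candidate). Let $D$ be the perpendicular bisector of a closest pair $a\in A$, $b\in B$.

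1(b) (separation). Check that $D$ strictly separates $A$ from $B$.

1(c) (Voronoi). Check the condition of Theorem 2.

1(d) (weighting). Group the samples by their projections on $D$, and check (3) for each group.

All checks succeed if and only if $N$ and $S$ are one and the same hyperplane. Indeed, suppose they succeed. Then $D\subseteq N$ by Theorem 2. A point off $D$ cannot have a nearest sample on the far side of $D$, since Lemma 1 would give a point of $D$ with only one nearest sample. By 1(b), $N=D$, and Theorem 1 gives $S=D$.

Conversely, suppose $N=S$ is a hyperplane. By minimality of the pair in 1(a), the closed ball with diameter $ab$ contains no third sample. Thus $N$ agrees with $D$ near $(a+b)/2$, which forces $N=D$. Separation follows from the signs of $\delta$, and the other two checks follow from Theorems 2 and 1.

## 5. RESULTS AND DISCUSSION

In the proof of Theorem 1 each hypothesis is used once. The hypothesis on $N$ separates the classes, which leaves at most one pf zero on each normal line. The weighting condition places a zero on $D$.

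The argument in [4] also compares a test point with its projection on $D$. It does so with the original potentials, which are not monotone along a normal, and it invokes the weighting condition again to combine its estimates. In the form (2) every term is monotone, so no estimates or cases arise. The present proof also includes two facts that [4] uses without proof, namely the separation of the classes and the independence of the Gaussians.

For several hyperplanes, [4] asserts sufficiency without proof in the discussion of its algorithm. That assertion goes beyond its Theorem 2. It is established here under the hypotheses of Theorem 3(b), which cover all cases with $d=1$. We do not settle it for three or more hyperplanes of which two meet obliquely.

## APPENDIX

*Proof of Theorem 3*

Each point of $N$ has a nearest sample in both classes. By Lemma 1, $\delta$ takes both signs in every neighborhood of such a point. In particular, when $N$ is a finite union of hyperplanes, $\delta$ changes sign whenever exactly one of them is crossed.

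*Part (a).* The set $N$ is the union of the closed convex polyhedra $v(a)\cap v(b)$, with $a\in A$ and $b\in B$. Each has dimension at most $d-1$. Every $x\in N$ lies in one of dimension exactly $d-1$. Otherwise a small ball about $x$ would meet only pieces of dimension at most $d-2$. Their removal leaves the ball connected, although $\delta$ takes both signs and has no zero on what remains.

Now let $S=N$. The analytic function $G$ vanishes on each piece of dimension $d-1$, and hence on the whole hyperplane containing that piece. These hyperplanes lie in $S=N$ and cover $N$. By (4), each satisfies the weighting condition.

*Part (b), parallel or perpendicular hyperplanes.* By (4), $G=0$ on $N$. Fix $x\notin N$; we must show that $G(x)\ne0$. Choose orthonormal coordinates in which

$$N=\{y:\ y_i\in T_i\text{ for some }i\},$$

where the $T_i$ are finite, possibly empty, sets of reals.

We use a standard interpolation argument for Tchebycheff systems (cf. [9]). A nontrivial real combination of $k$ functions $e^{\lambda h}$, with distinct real $\lambda$, has at most $k-1$ real zeros counted with multiplicity. This follows by induction: divide by one exponential, differentiate, and apply Rolle's theorem. Consequently the matrix $(e^{\sigma\tau})_{\sigma,\tau\in T_i}$ is nonsingular, and there are constants $c_{i\tau}$ such that

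$$\varphi_i(h)=e^{x_ih}+\sum_{\tau\in T_i}c_{i\tau}e^{\tau h}$$

vanishes on $T_i$. Since $x_i\notin T_i$, the same bound shows that these zeros are simple and that there are no others.

The product $\Phi(y)=\prod_i\varphi_i(y_i)$ therefore has zero set $N$ and changes sign across each hyperplane, as $\delta$ does. So $\Phi\delta$ has one strict sign off $N$. Since $m_u$ has the sign of $\delta(u)$, all the numbers $m_u\Phi(u)$ have the same strict sign.

Expanding the product gives $\Phi(y)=e^{x\cdot y}+\sum_z c_ze^{z\cdot y}$. The sum is finite, and each $z$ in it has some coordinate $z_i\in T_i$, so $G(z)=0$. Hence

$$0\ne\sum_{u\in U}m_u\Phi(u)=G(x)+\sum_zc_zG(z)=G(x).$$

*Part (b), two hyperplanes.* It suffices to show that the two hyperplanes $D,D'$ must be parallel or perpendicular. Suppose they are neither. Place the origin in $D\cap D'$ and take unit normals $\nu,\nu'$, so that $\nu\cdot\nu'\neq0$. Up to one overall sign, $\delta(y)$ has the sign of $(\nu\cdot y)(\nu'\cdot y)$. Thus $\delta(t\nu)$ has the same strict sign for all $t\ne0$. Exchanging the classes if necessary, assume that it is positive.

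Among the projections of the samples on $D$, choose one, $\gamma$, of least norm. By (3), the normal line through $\gamma$ carries samples of both classes. In particular it carries a point $b=\gamma+t\nu$ of $B$, and $t\ne0$ because $b\notin N$. Every sample is at distance at least $\|\gamma\|$ from $t\nu$, while $b$ is at exactly that distance. Hence $\delta(t\nu)\le0$, a contradiction. Q.E.D.
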